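# How many Dirac eigenvalues are universal at finite temperature?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the chiral Gaussian unitary ensemble with an arbitrary deterministic matrix added, assuming a positive chiral condensate. We compare, in total variation, the joint law of all eigenvalues in a window of microscopic length $L\ge1$ with the zero-temperature limit. The bounds are uniform in the added matrix and are expressed through an explicit effective dimension $\kappa$. In the quenched model at fixed topological charge, rescaling by the condensate gives an error $O(L^3/\kappa^2)$. If one explicit coefficient stays away from zero, this order is sharp for large $L$ and $\kappa$, and universality is lost at $L\sim\kappa^{2/3}$ along an error function which we compute. Unfolding reduces the error to $O(L^2/\kappa^2)$, so that universality extends to all windows $L=o(\kappa)$. We also prove the unfolded bound $O(L/\kappa)$ for quenched topological charges up to $\sqrt\kappa$, and for a fixed number of quarks with bounded microscopic masses at fixed charge.

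## 1. Introduction

Chiral random matrix ensembles describe the Dirac eigenvalues closest to zero in a phase with broken chiral symmetry [1]. In the unitary class these eigenvalues, measured in units set by the chiral condensate, form the Bessel point process [2]. Temperature is modeled by adding a deterministic matrix $Y$ to the random one [3].

Guhr and Wettig [4], and independently Jackson, Şener and Verbaarschot [5], found that $Y$ enters the microscopic correlation functions only through the condensate. Massive quarks were included in Ref. [6]. Exact kernels and the critical point were studied in Refs. [7,8]. Akemann and Würfel [9] treated any fixed number of flavors and any fixed topological charge. The limits in these works are taken at fixed microscopic arguments, so they concern a bounded number of levels.

Less is known about the accuracy and the range of this universality. For $Y=0$ and matrix size $N$, a small change of scale gives the optimal rate $N^{-2}$ in a fixed window [10,11], and mesoscopic rates are considered in Ref. [12]. The $1/N$ correction for a random $Y$ with independent entries was found in Ref. [13]. Under a regularity assumption on $Y$, Che and Lopatto [14] couple the lowest $N^\omega$ levels, for some $\omega>0$, to those of a Gaussian matrix with a microscopic error $N^{-\delta}$.

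Here we strengthen the microscopic result of Ref. [4] to a statement about all events in a growing window. For the quenched unitary ensemble at fixed charge and positive condensate we

(i) prove a second-order rate in total variation, uniformly in $Y$;

(ii) find how many levels can be described by the condensate alone, together with the law of the crossover, whenever an explicit coefficient stays away from zero;

(iii) show that after unfolding the Bessel process describes every mesoscopic window at the origin.

The third result is also proved with dynamical quarks.

Section 2 contains the model and the theorems. Section 3 reduces the problem to a trace-norm estimate, which is derived in Sec. 4. Rescaling by the condensate is treated in Sec. 5 and dynamical quarks in Sec. 6. A discussion follows in Sec. 7. Two appendices contain a comparison lemma for non-Hermitian kernels and the saddle-point estimates.

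## 2. Formulation of the problem

We fix the notation in Sec. 2.1 and state the results in Sec. 2.2.

### 2.1 Definition of the model

Let $W$ be a complex $N\times(N+\nu)$ matrix with density proportional to $\exp(-N\Sigma^2\operatorname{tr}WW^\dagger)$, where $\nu\ge0$ is an integer. Let $Y$ be any deterministic matrix of the same size, with singular values $y_1,\dots,y_N$. The Dirac matrix
$$\begin{pmatrix}0&W+Y\\(W+Y)^\dagger&0\end{pmatrix}$$
has $\nu$ zero modes and eigenvalues $\pm\lambda_1,\dots,\pm\lambda_N$ with $\lambda_j\ge0$. We assume throughout that
$$N\Sigma^2=\sum_{n=1}^N\frac1{y_n^2+\bar x^2}+\frac{\nu}{2\bar x^2}\tag{1}$$
has a solution $\bar x>0$, which is then unique. The condensate and the microscopic eigenvalues are
$$\Xi=\Sigma^2\bar x,\qquad \zeta_j=2N\Xi\lambda_j .$$
For $\nu=0$ this is the condensate of Ref. [4]. For $Y=0$ the last term of (1) gives the improved scaling of Refs. [10,11]. We set
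$$p_n=\frac{\bar x^2}{y_n^2+\bar x^2},\qquad \kappa=\sum_np_n^2+\frac\nu2,\qquad g=\frac1\kappa\Big(\sum_np_n^3+\frac\nu2\Big).\tag{2}$$
For fixed $\Sigma$ and $\nu$, bounded $Y$ and $\Xi$ bounded below, $\kappa$ is of order $N$. In the *special case* $\nu=0$, $Y=y\mathbb 1$, with $\tau=\Sigma y=T/T_c\in[0,1)$, one has $\kappa=N(1-\tau^2)^2$ and $g=1-\tau^2$.

Write $J=J_\nu$ for the Bessel function and put
$$\mathbf J_R(u)=\begin{pmatrix}J(u)\\ uJ'(u)/R\end{pmatrix},\qquad \Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
The Bessel process is the determinantal process on $(0,\infty)$ with the projection kernel
$$K_B(u,v)=\frac{\sqrt{uv}}2\int_0^1J(u\sqrt r)J(v\sqrt r)\,dr=\sqrt{uv}\,R\,\frac{\mathbf J_R(u)^T\Omega\,\mathbf J_R(v)}{u^2-v^2},\tag{3}$$
where $R>0$ is arbitrary. It has about $L/\pi$ points in $[0,L]$ for large $L$.

To define the unfolding, let $\ell(w)=\log(1+w)-w$ and
$$G(r)=\frac1\kappa\Big[\sum_n\ell\big(p_n(r-1)\big)+\frac\nu2\,\ell(r-1)\Big].\tag{4}$$
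Since $0<p_n\le1$, on the disc $\mathcal D=\{|r-1|<\frac12\}$ we have
$$G(r)=-\tfrac12(r-1)^2+\tfrac g3(r-1)^3+O(|r-1|^4)$$
with an absolute constant. Hence, for complex $\eta$ in a disc of absolute radius, $\Phi_\eta(r)=G(r)+\eta\sqrt r$ has a unique critical point $r(\eta)=1+O(\eta)$ near $1$. The critical value is analytic, and
$$S(\eta)=\Phi_\eta(r(\eta))=\eta+\frac{\eta^2}8+\frac{4g-3}{96}\eta^3+O(\eta^4).$$
Define an even function $E$ and an odd function $U$ by
$$\kappa S(\pm i\zeta/\kappa)=E(\zeta)\pm iU(\zeta).\tag{5}$$
For $|\zeta|\le c\kappa$ the map $U$ is injective, $E(\zeta)=O(|\zeta|^2/\kappa)$, and
$$U(\zeta)=\zeta+\frac{3-4g}{96\kappa^2}\,\zeta^3+O\Big(\frac{|\zeta|^5}{\kappa^4}\Big).\tag{6}$$
For real $\zeta$ one has $U'(\zeta)=\operatorname{Re}\sqrt{r(i\zeta/\kappa)}$. At $\nu=0$, $U/\pi$ is therefore the integral of the saddle-point density of Ref. [4].

### 2.2 Results

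The total variation distance of two laws is $\sup_A|\mathbb P(A)-\mathbb P'(A)|$. We consider the distance from the Bessel process on $[0,L]$ of two configurations:

- $d^{\rm lin}_L$ refers to $\{\zeta_j:\zeta_j\le L\}$;
- $d^{\rm unf}_L$ refers to $\{U(\zeta_j):\zeta_j\le U^{-1}(L)\}$.

No constant below depends on $N$, $\Sigma$ or $Y$.

**Theorem 1.** *There are absolute constants $c,C>0$, and constants $C_\nu$ depending only on $\nu$, such that for $\nu^2\le\kappa$ and $1\le L\le c\kappa$,*
$$d^{\rm unf}_L\le C\,\frac L\kappa\qquad\text{and}\qquad d^{\rm unf}_L\le C_\nu\frac{L^2}{\kappa^2}.$$

**Theorem 2.** *Fix $\nu$.*

*(a) For all $L\ge1$, $\;d^{\rm lin}_L\le C_\nu L^3/\kappa^2$.*

*(b) For each $\varepsilon>0$ there are $c',L_0,\kappa_0>0$, depending on $\nu$ and $\varepsilon$, such that*
$$d^{\rm lin}_L\ge c'\min(1,L^3/\kappa^2)\qquad\text{if }\ |3-4g|\ge\varepsilon,\ \ L\ge L_0,\ \ \kappa\ge\kappa_0 .$$

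*(c) Consider a sequence of models and windows with $L\to\infty$ and $L/\kappa\to0$. Suppose that $U(Lx)-Lx$ converges locally uniformly in $\mathbb C$ to a polynomial $\psi=\sum_na_nT_n$, where the $T_n$ are the Chebyshev polynomials. Then*
$$d^{\rm lin}_L\to\operatorname{erf}\Big(\tfrac14\big(\textstyle\sum_nna_n^2\big)^{1/2}\Big).$$

Note that $x^3=(3T_1+T_3)/4$ and that $d^{\rm lin}_L$ increases with $L$. So if $\kappa\to\infty$ and $g$ stays away from $3/4$, Eq. (6) and part (c) give, uniformly in $L$,
$$d^{\rm lin}_L=\operatorname{erf}\Big(\frac{|3-4g|\,L^3}{256\sqrt3\,\kappa^2}\Big)+o(1).\tag{7}$$

In the special case, $3-4g=4\tau^2-1$. At fixed $\tau\ne\frac12$, therefore, $d_L^{\rm lin}\to0$ if and only if $L=o(N^{2/3})$.

The point $\tau=\frac12$ is exceptional. Take $\Sigma=1$, $\zeta=2N\Xi\lambda$ and $q=\bar x(\sqrt r-1)$. The saddle-point equation reads $i\lambda=\frac32q-\frac12q^3+\frac{\sqrt3}2q^4+O(q^5)$, which gives $U'=1-\frac{32}{243}\lambda^4+O(\lambda^6)$. By part (c), the condition at half the critical temperature is $L=o(N^{4/5})$.

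Dynamical quarks with microscopic masses $\mu_f$ are included by reweighting the ensemble with $\prod_{f=1}^{N_f}\prod_j(\zeta_j^2+\mu_f^2)$. The limit $N\to\infty$ at $Y=0$ is the massive Bessel process [15].

**Theorem 3.** *Fix $\nu$, $N_f$ and $\mu_{\max}$. There are $c,C>0$, depending only on these, with the following property. Let $0\le\mu_f\le\mu_{\max}$ and $1\le L\le c\kappa$. Then the unfolded configuration of the reweighted ensemble in $[0,L]$ is within total variation distance $CL/\kappa$ of the massive Bessel process with masses $\hat\mu_f=U(i\mu_f)/i=\mu_f+O(\kappa^{-2})$.*

## 3. Correlation functions and total variation

Section 3.1 brings the known kernel into a form that involves only $\kappa$, $\nu$ and $G$. Section 3.2 explains how kernels control total variation.

### 3.1 Double-integral representation

The points $x_j=N\Sigma^2\lambda_j^2$ form a determinantal process. With $\xi_n=N\Sigma^2y_n^2$, a kernel is
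$$\int_0^\infty ds\oint\frac{dt}{2\pi i}\,J(2\sqrt{xs})\,J(2\sqrt{x't})\Big(\frac st\Big)^{\nu/2}\frac{e^{t-s}}{s-t}\prod_n\frac{s+\xi_n}{t+\xi_n},$$
where the contour encloses all $-\xi_n$ but not $s$; see Ref. [7] and Eq. (2.26) of Ref. [9]. Coinciding or vanishing $y_n$ are covered by continuity in Eq. (8) below.

By (1), $s_0=N\Sigma^2\bar x^2$ equals $\sum_np_n+\nu/2$. Substitute $s=s_0r$, $t=s_0r'$ and $\zeta=2\sqrt{s_0x}$. The factor $e^t$ allows us to open the contour into the upward oriented wedge
$$\Gamma=\{1+\rho e^{\pm2\pi i/3}:\rho\ge0\}.$$
For $r<1$ this crosses the pole at $r'=r$. Thus the $\zeta_j$ have the kernel $\frac12\sqrt{\zeta\zeta'}\,k(\zeta,\zeta')$, where
$$k(\zeta,\zeta')=\int_0^1J(\zeta\sqrt r)J(\zeta'\sqrt r)\,dr+\int_0^\infty dr\int_\Gamma\frac{dr'}{2\pi i}\,J(\zeta\sqrt r)J(\zeta'\sqrt{r'})\,\frac{e^{\kappa G(r)-\kappa G(r')}}{r-r'} .\tag{8}$$

### 3.2 Reduction to a trace norm

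Comparison bounds for two Hermitian kernels follow from stochastic domination [16] or from estimates for free-fermion states [17]. The kernel (8) is not Hermitian. We therefore need the following lemma, proved in Appendix A.

**Lemma 4.** *Let two determinantal processes on $[0,L]$ have continuous kernels $K$ and $K'$. Suppose that $K$ is Hermitian with $0\le K\le1$. Then their total variation distance is at most $4\|K-K'\|_1$, where $\|\cdot\|_1$ is the trace norm on $L^2[0,L]$.*

Trace norms will be estimated with two elementary bounds. If $b$ is analytic for $|u|,|v|\le2L$, its Taylor series and Cauchy's inequalities give
$$\|f(u)b(u,v)h(v)\|_1\le4\,\|f\|_2\|h\|_2\sup_{|u|,|v|\le2L}|b| .\tag{9}$$
For every integer $n$ and every $L>0$, Weber's integral [18, §10.22] gives
$$\int_0^LuJ_n(u)^2du\le e\int_0^\infty ue^{-u^2/L^2}J_n(u)^2du=\frac{eL^2}2e^{-L^2/2}I_n(L^2/2)\le CL,\tag{10}$$
because $I_n\le I_0$. The same bound holds for $J'=(J_{\nu-1}-J_{\nu+1})/2$.

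## 4. The unfolded spectrum

In this section $\kappa\ge\max(1,\nu^2)$, and constants without a subscript are absolute. We localize the integral in Sec. 4.1, factor out the Bessel functions in Sec. 4.2, and prove Theorem 1 in Sec. 4.3.

### 4.1 Localization

Fix a small $\delta>0$ and then $\eta_0>0$ much smaller than $\delta^2$. Let $\gamma=[1-\delta,1+\delta]$, and let $\gamma'$ be the part of $\Gamma$ with $|r'-1|\le\delta$. For $\varphi,\chi$ analytic in $\mathcal D$ put
$$\langle\varphi,\chi\rangle=\int_\gamma dr\int_{\gamma'}\frac{dr'}{2\pi i}\,\varphi(r)\chi(r')\frac{e^{\kappa G(r)-\kappa G(r')}}{r-r'} .$$
Write $k=k_{\rm loc}+k_{\rm tail}$, where $k_{\rm tail}$ is the part of the double integral in (8) outside $\gamma\times\gamma'$.

Let $\rho=|r-1|$ and $\rho'=|r'-1|$. Appendix B.1 shows that
$$G(r)\le-c\min(\rho,\rho^2)\quad(r>0),\qquad \operatorname{Re}G(r')\ge c\min(\rho',\rho'^2)\quad(r'\in\Gamma).\tag{11}$$
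In the tail, $\max(\rho,\rho')\ge\delta$. There $|r-r'|\ge\delta/2$, and the two minima add up to at least $\frac{\delta^2}4(2+\rho+\rho')$. For complex $|\zeta|,|\zeta'|\le\eta_0\kappa$, the product of the Bessel functions is at most $e^{\eta_0\kappa(2+\rho+\rho')}$ in modulus, and $|E|\le C\eta_0^2\kappa$. Consequently
$$\big|e^{E(\zeta')-E(\zeta)}k_{\rm tail}(\zeta,\zeta')\big|\le Ce^{-c\kappa}\qquad(|\zeta|,|\zeta'|\le\eta_0\kappa).\tag{12}$$

### 4.2 Factorization of the kernel

We write $k_{\rm loc}$ exactly as a bilinear expression in $\mathbf J_\kappa$ with analytic coefficients. These need to be estimated only on large circles, where Bessel functions behave like exponentials. The idea is akin to the use of analytic prefactors in Bessel parametrices [19].

The function $J(\zeta\sqrt r)$ solves
$$(r\varphi')'=\Big(\frac{\nu^2}{4r}-\frac{\zeta^2}4\Big)\varphi .\tag{13}$$
If $\varphi$ and $\chi$ solve (13) with parameters $\zeta$ and $\zeta'$, then $\mathcal W=4r(\varphi\chi'-\varphi'\chi)$ satisfies $\mathcal W'=(\zeta^2-\zeta'^2)\varphi\chi$. Define the bilinear form
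$$\mathcal Q[\varphi,\chi]=\mathcal W(1)+(\zeta^2-\zeta'^2)\langle\varphi,\chi\rangle .$$
For the two functions $J$ we have $\mathcal W(0)=0$, so
$$(\zeta^2-\zeta'^2)\,k_{\rm loc}(\zeta,\zeta')=\mathcal Q\big[J(\zeta\sqrt{\cdot}\,),J(\zeta'\sqrt{\cdot}\,)\big].\tag{14}$$
The next lemma is proved in Appendix B.2.

**Lemma 5.** *Let $|\eta|=\eta_0$ and $|\eta'|=\eta_0/2$. Let $\varphi,\chi$ solve (13) with parameters $|\zeta|,|\zeta'|\le\eta_0\kappa$, and suppose that $|\varphi|\le|e^{\kappa\eta\sqrt r}|$ and $|\chi|\le|e^{-\kappa\eta'\sqrt r}|$ on $\mathcal D$. Then*
$$|\mathcal Q[\varphi,\chi]|\le C\kappa\,\big|e^{\kappa S(\eta)-\kappa S(\eta')}\big| .$$
*Also, $\big|\int_\gamma a\varphi\,e^{\kappa G}dr\big|\le C\kappa^{-1/2}|e^{\kappa S(\eta)}|\sup_{\mathcal D}|a|$ for every analytic $a$.*

From now on $u=U(\zeta)$ and $v=U(\zeta')$. Let $\alpha_1(r;\zeta)$ and $\alpha_2(r;\zeta)$ be the solutions of (13) for which $(\varphi,2r\varphi')$ equals $(1,0)$ and $(0,\kappa)$, respectively, at the point $r=(u/\zeta)^2\in\mathcal D$. They are analytic in $r\in\mathcal D$ and in $\zeta^2$ for $|\zeta|\le\eta_0\kappa$. Comparing initial data gives
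$$J(\zeta\sqrt r)=J(u)\,\alpha_1(r;\zeta)+\frac{uJ'(u)}\kappa\,\alpha_2(r;\zeta).\tag{15}$$
Define a $2\times2$ matrix, analytic in $\zeta^2$ and $\zeta'^2$, by
$$\mathbf A_{ij}(\zeta,\zeta')=\frac{e^{E(\zeta')-E(\zeta)}}{2\kappa}\,\mathcal Q[\alpha_i(\cdot\,;\zeta),\alpha_j(\cdot\,;\zeta')].$$
For $\zeta^2=\zeta'^2$ the function $\mathcal W$ is constant, and the initial data give $\mathbf A=\Omega$ exactly.

We claim that
$$\|\mathbf A(\zeta,\zeta')\|\le C\qquad(|\zeta|\le\eta_0\kappa,\ |\zeta'|\le\eta_0\kappa/2).\tag{16}$$
By the maximum principle and evenness, we may assume that both moduli are maximal and that $\operatorname{Re}\zeta,\operatorname{Re}\zeta'\ge0$.

Let $H^\pm$ be the two Hankel functions of order $\nu$. The error bounds for their expansions [18, §10.17(iv)] imply
$$|H^\pm(w)|\le C|w|^{-1/2}|e^{\pm iw}|\,e^{C(1+\nu^2)/|w|}\qquad(|\arg w|\le3\pi/4).$$
For $|w|$ of order $\kappa$ the last factor is bounded, since $\nu^2\le\kappa$. By Cauchy's formula the derivatives then obey the same bound for $|\arg w|\le2\pi/3$. This sector contains $u$ and all $\zeta\sqrt r$ with $r\in\mathcal D$.

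The Wronskian of $H^+$ and $H^-$ is $-4i/(\pi w)$. Cramer's rule therefore gives
$$\alpha_i=c_+H^+(\zeta\sqrt r)+c_-H^-(\zeta\sqrt r),\qquad |c_\pm|\le C\sqrt\kappa\,|e^{\mp iu}| .$$
So $\alpha_i(\cdot\,;\zeta)$ is a sum of two solutions bounded by $C|e^{\mp iu}e^{\pm i\zeta\sqrt r}|$, and likewise for $\zeta'$. Apply Lemma 5 to each of the four pairs, with $\eta=\pm i\zeta/\kappa$ and $\eta'=\pm i\zeta'/\kappa$. By (5), the exponential factors combine in every case to $|e^{E(\zeta)-E(\zeta')}|$. This proves (16).

### 4.3 Proof of Theorem 1

A factor $e^{E(\zeta')-E(\zeta)}$ does not change the determinants of a kernel. The unfolded points thus have the kernel
$$\hat K(u,v)=\frac12\Big(\frac{\zeta\zeta'}{U'(\zeta)U'(\zeta')}\Big)^{1/2}e^{E(\zeta')-E(\zeta)}\,k(\zeta,\zeta').$$
Introduce
$$\varrho=\Big(\frac{\zeta\zeta'}{uv\,U'(\zeta)U'(\zeta')}\Big)^{1/2}\frac{u^2-v^2}{\zeta^2-\zeta'^2}.\tag{17}$$
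This is a bounded analytic function of $(u^2/\kappa^2,v^2/\kappa^2)$ in a bidisc of absolute radius, equal to $1$ on the diagonal. By (14) and (15), the contribution of $k_{\rm loc}$ to $\hat K$ is
$$\sqrt{uv}\,\kappa\,\frac{\mathbf J_\kappa(u)^T\varrho\mathbf A\,\mathbf J_\kappa(v)}{u^2-v^2}.$$
The matrix $\varrho\mathbf A-\Omega$ is bounded and vanishes on the diagonal. Hence $\mathbf B=\kappa^2(\varrho\mathbf A-\Omega)/(u^2-v^2)$ is analytic and bounded on a smaller bidisc. With (3) and (12) we obtain
$$\hat K(u,v)=K_B(u,v)+\frac{\sqrt{uv}}\kappa\,\mathbf J_\kappa(u)^T\mathbf B\,\mathbf J_\kappa(v)+\sqrt{uv}\,\mathcal R(u,v).\tag{18}$$
Here $\mathbf B$ and $(uv)^{-\nu}\mathcal R$ are analytic in $u^2,v^2$ for $|u|,|v|\le c\kappa$, with $\|\mathbf B\|\le C$ and $|\mathcal R|\le Ce^{-c\kappa}$.

By (10), the two components of $\sqrt u\,\mathbf J_\kappa(u)$ have norms at most $C\sqrt L$ and $CL^{3/2}/\kappa$ in $L^2[0,L]$. Also $\mathbf B_{11}=\mathbf B_{11}(0,0)+O(L^2/\kappa^2)$ for $|u|,|v|\le2L$. After decreasing $c$, Eq. (9) gives
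$$\|\hat K-K_B\|_1\le C\,\frac L\kappa\Big(|\mathbf B_{11}(0,0)|+\frac L\kappa\Big)\qquad(1\le L\le c\kappa).\tag{19}$$
Lemma 4 now yields the first bound of the theorem.

For the second bound, set $u=v$ in the local part of (18), divide by $uJ(u)^2$ and let $u\to0$. The result is
$$\tfrac12\langle r^{\nu/2},r^{\nu/2}\rangle=\kappa^{-1}\,(1,\nu/\kappa)\,\mathbf B(0,0)\,(1,\nu/\kappa)^T .$$
Appendix B.3 shows that the left side is $O_\nu(\kappa^{-2})$. Thus $\mathbf B_{11}(0,0)=O_\nu(1/\kappa)$, and (19) gives the second bound. ∎

## 5. Rescaling by the condensate alone

We now prove Theorem 2; constants may depend on $\nu$. Let $\{u_j\}$ be the Bessel process. For $1\le L\le c\kappa$, let $\Delta_L$ be the total variation distance on $[0,L]$ between $\{u_j\}$ and $\{U^{-1}(u_j)\}$. Theorem 1 gives
$$|d^{\rm lin}_L-\Delta_L|\le CL^2/\kappa^2 .\tag{20}$$
It remains to study the Bessel process under a deterministic change of variable.

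### 5.1 Upper bound

We may assume that $\vartheta=L^3/\kappa^2$ is small, since (a) is trivial otherwise. For $|\zeta|\le3L$ we have $U(\zeta)/\zeta=1+O(\vartheta/L)$. Bessel's equation reads
$$t\,\partial_t\mathbf J_L(t\zeta)=\begin{pmatrix}0&L\\(\nu^2-t^2\zeta^2)/L&0\end{pmatrix}\mathbf J_L(t\zeta).$$
The matrix is traceless and of norm $O(L)$. Integrating from $t=1$ to $t=U(\zeta)/\zeta$ gives $\mathbf J_L(U(\zeta))=\mathbf T(\zeta)\mathbf J_L(\zeta)$. Here $\mathbf T$ is analytic in $\zeta^2$, $\det\mathbf T=1$ and $\mathbf T=1+O(\vartheta)$.

The kernel of $\{U^{-1}(u_j)\}$ is therefore given by (3) with $R=L$, with arguments $\zeta,\zeta'$, and with $\Omega$ replaced by $\varrho^{-1}\mathbf T(\zeta)^T\Omega\,\mathbf T(\zeta')$. This matrix is $\Omega+O(\vartheta)$ and equals $\Omega$ on the diagonal. Its difference from $\Omega$, divided by $\zeta^2-\zeta'^2$, is thus $O(\vartheta/L^2)$ for $|\zeta|,|\zeta'|\le2L$. Equations (9), (10) and Lemma 4 give $\Delta_L\le C\vartheta$. With (20), this proves (a).

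### 5.2 Lower bounds

Put
$$\|f\|^2=\iint_{\mathbb R^2}\Big(\frac{f(x)-f(y)}{x-y}\Big)^2dx\,dy .$$
The theorem of Basor and Ehrhardt on Bessel determinants [20], applied to a real even $f\in C_c^\infty(\mathbb R)$, states that as $L\to\infty$,
$$\log\mathbb E\,e^{\sum_jf(u_j/L)}=\frac L\pi\int_0^\infty f\,dx-\frac\nu2f(0)+\frac{\|f\|^2}{16\pi^2}+o(1).\tag{21}$$
Let $X$ be $\sum_jf(u_j/L)$ minus the first two terms on the right. Then $X$ converges, with all moments, to a centered Gaussian of variance $\sigma_f^2=\|f\|^2/8\pi^2$. In particular $L^{-1}\sum_j\delta_{u_j/L}\to dx/\pi$ vaguely in probability.

Take $f$ supported in $(-1,1)$, and let $X-Z$ be the same statistic evaluated on $\{U^{-1}(u_j)\}$. Suppose that $U(Lx)-Lx=\theta\,(\psi(x)+o(1))$ uniformly on $[0,2]$, where $\psi$ is an odd polynomial and $0<|\theta|\le1$. Taylor's formula and (21) give
$$Z/\theta\ \to\ m=\frac1\pi\int_0^1f'\psi\,dx\qquad\text{in }L^2 .\tag{22}$$

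For (b), take $\psi=x^3$ and $\theta=(3-4g)L^3/96\kappa^2$, and fix $f$ with $m\ne0$. By (6), the limit (22) holds uniformly for $|\theta|\le1$ and $|3-4g|\ge\varepsilon$. Hence
$$2\Delta_L\ge|\mathbb E\sin X-\mathbb E\sin(X-Z)|=|\theta|\big(|m|e^{-\sigma_f^2/2}+o(1)\big)+O(\theta^2).$$
So $\Delta_L\ge c|\theta|$ for $L\ge L_0$ and $|\theta|\le\theta_0$. The error in (20) is $O(|\theta|/\varepsilon L)$ and is absorbed by increasing $L_0$. For large $\kappa$, the window at which $|\theta|=\theta_0$ exceeds $L_0$. Larger windows are then covered by monotonicity in $L$. This proves (b).

In the setting of (c) take $\theta=1$. The two statistics converge to Gaussians of variance $\sigma_f^2$ whose means differ by $m$. Therefore
$$\liminf\Delta_L\ge\operatorname{erf}\frac{|m|}{2\sqrt2\,\sigma_f}=\operatorname{erf}\frac{\big|\int_0^1f\psi'\,dx\big|}{\|f\|}.\tag{23}$$

### 5.3 The crossover

For the matching upper bound we use a change of variables in the manner of Johansson [21]. Let $\phi\in C_c^\infty(\mathbb R)$ be odd and equal to $\psi$ on $[-1,1]$. We claim that
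$$\limsup\Delta_L\le\operatorname{erf}\frac{\|\phi\|}{4\pi}.\tag{24}$$

Choose odd smooth functions $\phi_L\to\phi$ in $C^2$, with a common compact support, such that $\phi_L(x)=U(Lx)-Lx$ on $[-1,1]$. For fixed real $t$ and large $L$, the map $h_t(\zeta)=\zeta+t\phi_L(\zeta/L)$ is a diffeomorphism of $[0,\infty)$. It satisfies $h_1=U$ on $[0,L]$.

Consider the auxiliary ensemble with $Y=0$ and size $n=\lceil L^2\rceil$. Its density is
$$\mathfrak p\propto\prod_j\zeta_j^{2\nu+1}e^{-\zeta_j^2/(4n+2\nu)}\prod_{i<j}(\zeta_i^2-\zeta_j^2)^2 .$$
By (a), it is within $o(1)$ of the Bessel process on $[0,ML]$ for every fixed $M$. It thus suffices to compare $\mathfrak p$ with its image under $h_1^{-1}$.

Write $\phi_j=\phi_L(\zeta_j/L)$ and $q^\pm_{ij}=(\phi_i\pm\phi_j)/(\zeta_i\pm\zeta_j)$, where $q^-_{ii}$ is read as a derivative. The image of $\mathfrak p$ under $h_t^{-1}$ is $e^{\Lambda(t)}\mathfrak p$, with
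$$\Lambda(t)=\sum_{i,j,\pm}\log(1+tq^\pm_{ij})+2\nu\sum_j\log(1+tq^+_{jj})-\sum_j\frac{2t\zeta_j\phi_j+t^2\phi_j^2}{4n+2\nu}.$$
All $q^\pm_{ij}$ are $O(1/L)$. Hence $\Lambda(t)=t\Lambda'(0)-\frac12t^2V\,(1+O(1/L))$, where
$$V=\sum_{i,j,\pm}(q_{ij}^\pm)^2+2\nu\sum_j(q_{jj}^+)^2+\sum_j\frac{\phi_j^2}{2n+\nu}.$$

The last two sums tend to zero in probability. In the first, the pairs in $[0,ML]^2$ are governed by the law of large numbers that follows (21). The remaining pairs contribute at most
$$C\,\#\{\zeta_i\le CL\}\sum_{\zeta_j>ML}\zeta_j^{-2}.$$
We have $\mathbb E\,\#\{\zeta_j\le R\}\le CR$ for all $R\ge1$. For $R\le cn$ this follows from (19), (3) and (10), and for larger $R$ it is trivial. So the last sum has expectation $O(1/ML)$, and these pairs are negligible as $M\to\infty$. We conclude that
$$V\to\sigma^2=\|\phi\|^2/2\pi^2\qquad\text{in probability}.$$
The same holds under $e^{\Lambda(t)}\mathfrak p$, because $h_t^{-1}$ moves points by $O(1)$ and fixes those beyond $CL$.

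Choose $\varepsilon_L\to0$ so slowly that $\mathcal E=\{|V-\sigma^2|\le\varepsilon_L\}$ has probability tending to one under $e^{\Lambda(t)}\mathfrak p$ for every rational $t$. Then $\mathbb E[e^{t\Lambda'(0)};\mathcal E]\to e^{t^2\sigma^2/2}$ for these $t$. Thus $\Lambda(1)$ converges in law to a Gaussian of mean $-\sigma^2/2$ and variance $\sigma^2$. The total variation distance $\mathbb E(1-e^{\Lambda(1)})_+$ tends to $\operatorname{erf}(\sigma/2\sqrt2)$, which is (24).

It remains to optimize over $f$ and $\phi$. Put $A^2=\sum_nna_n^2$; only odd $n$ occur, and if $A=0$ we take $\phi=0$. The map $w=z-\sqrt{z^2-1}$ takes the upper half-plane conformally onto a half-disc. Let $\phi_*-if_*$ be the boundary value of $\sum_na_nw^n$ on the real line.

Then $\phi_*$ is odd and equals $\psi$ on $[-1,1]$. The function $f_*$ is even, vanishes outside $[-1,1]$, and satisfies $f_*(\cos s)=\sum_na_n\sin ns$ for $0\le s\le\pi$. The quantity $\|\cdot\|^2$ is $2\pi$ times the Dirichlet integral of the harmonic extension. Conformal invariance and a direct integration give
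$$\|\phi_*\|=\|f_*\|=\pi A,\qquad\int_0^1f_*\psi'\,dx=\frac{\pi A^2}4 .$$

Both functions lie in $H^{1/2}(\mathbb R)$. Contracting and mollifying $f_*$ approximates it by admissible $f$. For $\phi_*$, first subtract one admissible $\phi$; then dilate, mollify and cut off the remainder, which vanishes on $[-1,1]$. The bounds (23) and (24) therefore both approach $\operatorname{erf}(A/4)$. With (20), this proves (c). ∎

## 6. Dynamical quarks

We prove Theorem 3 by showing that the form (18) survives the insertion of one quark at a time. Constants may depend on $\nu$, $N_f$ and $\mu_{\max}$, and $\kappa$ is large. By continuity we may take the masses distinct and positive. Put
$$x=u^2,\qquad x'=v^2,\qquad b_f=\hat\mu_f^2,\qquad M(x)=\prod_f(x+b_f).$$

### 6.1 Zero temperature

Start from $P_0(x)=u^{-\nu}J(u)$ and $Q_0(x)=u^{1-\nu}J'(u)$. With $b=b_{n+1}$, define the Christoffel transformation
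$$\mathcal T_nF(x)=\frac{F(x)-F(-b)P_n(x)/P_n(-b)}{x+b},\qquad P_{n+1}=\mathcal T_nQ_n,\qquad Q_{n+1}=-P_n .$$

To see that it is well defined, we show by induction that $P_n$ has no zero on $(-\infty,0]$ and that $h_n=-Q_n/P_n$ is a non-rational Pick function. For $n=0$ this follows from $h_0=-\nu+2\sum_kx/(j_k^2-x)$, where the $j_k$ are the positive zeros of $J$. Given the claim for $n$, the Nevanlinna representation shows that $\tilde h=(h_n(x)-h_n(-b))/(x+b)$ is a Pick function which is positive on $(-\infty,0]$. The claim for $n+1$ follows from $P_{n+1}=-P_n\tilde h$ and $h_{n+1}=-1/\tilde h$.

By compactness, $|P_n(-b)|$ is bounded below uniformly in the masses. Induction also gives, for real $u\ge0$,
$$|P_n(u^2)|+(1+u)^{-1}|Q_n(u^2)|\le C(1+u)^{-\nu-n-1/2}.\tag{25}$$
Let $k^0_n(x,x')=[P_n(x)Q_n(x')-Q_n(x)P_n(x')]/(x-x')$. With $\mathcal T_n$ acting on $x$, substitution shows that
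$$\mathcal T_nk_n^0=k^0_{n+1},\qquad k_n^0(-b,x')=-P_n(-b)P_{n+1}(x').\tag{26}$$

Let $\mathcal M_n$ be the class of functions $aP_n+a'Q_n/\kappa$ with $a,a'$ analytic and $O(1)$ on a disc $|x|\le c\kappa^2$. Define $\mathcal M_n\otimes\mathcal M_n$ in the same way, with four coefficients on a bidisc. In both classes we allow analytic remainders $O(e^{-c\kappa})$. The discs are shrunk at each step, so that these remainders stay exponentially small when multiplied by $P_n$ or $Q_n$.

Since $Q_n=(x+b)P_{n+1}-h_n(-b)P_n$, an element of $\mathcal M_n$ can be written as $F=\tilde aP_n+a'(x+b)P_{n+1}/\kappa$. Then
$$\mathcal T_nF=\frac{\tilde a(x)-\tilde a(-b)}{x+b}\,P_n+\frac{a'}\kappa P_{n+1},$$
and the difference quotient is $O(\kappa^{-2})$. Using $P_n=-Q_{n+1}$ we find
$$\mathcal M_n\subset\kappa\,\mathcal M_{n+1},\qquad\mathcal T_n\mathcal M_n\subset\kappa^{-1}\mathcal M_{n+1}.\tag{27}$$

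### 6.2 Finite temperature

Let $k_0=(uv)^{-\nu-1/2}\hat K$. By (18), $k_0-k_0^0\in\kappa^{-1}\mathcal M_0\otimes\mathcal M_0$. Let $\pi_j$ be the monic orthogonal polynomials for the weight $e^{\kappa G}$ on $(0,\infty)$. For $0\le j<N_f$ put
$$F_j(x)=u^{-\nu}e^{-E(\zeta)}\Big(\frac{\zeta}{uU'(\zeta)}\Big)^{1/2}\sqrt\kappa\int_0^\infty J(\zeta\sqrt r)\,\pi_j(r)\,e^{\kappa G(r)}dr .$$
Equation (2.35) of Ref. [9] expresses the kernel with quarks as a Schur complement. In our variables, and up to a factor which does not change determinants, it reads
$$(uv)^{\nu+1/2}\Big[k_0(x,x')-\sum_{j<N_f}F_j(x)c_j(x')\Big],\tag{28}$$
where the $c_j$ are determined by the vanishing of the bracket at $x=-b_1,\dots,-b_{N_f}$. Reference [9] uses the monomials $r^j$, which span the same space as the $\pi_j$.

By (11), the weight in the variable $\sqrt\kappa(r-1)$ converges to the standard Gaussian with all moments. So the rescaled $\pi_j$ converge to Hermite polynomials. In particular the $\pi_j$ have bounded coefficients. The argument of Secs. 4.1 and 4.2, with the second bound of Lemma 5, then gives $F_j\in\mathcal M_0$. Taylor expansion at $r=1$ and orthogonality give, locally uniformly in $x$ and uniformly in $Y$,
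$$\kappa^jF_j(x)\to\sqrt{2\pi}\,u^{-\nu}\,\partial_r^jJ(u\sqrt r)\big|_{r=1}\qquad(\kappa\to\infty).\tag{29}$$

We evaluate (28) by Gaussian elimination, starting from $F_j^{(0)}=F_j$. With the pivot $\Pi=F_n^{(n)}$, set
$$\tilde{\mathcal T}_nF=\frac{F-F(-b)\Pi/\Pi(-b)}{x+b}=\mathcal T_nF-\frac{F(-b)}{\Pi(-b)}\mathcal T_n\Pi ,\tag{30}$$
and define $k_{n+1}=\tilde{\mathcal T}_nk_n$ and $F_j^{(n+1)}=\kappa\,\tilde{\mathcal T}_nF_j^{(n)}$ for $j>n$.

We first check that the pivots stay away from zero. It suffices to consider sequences with $\kappa\to\infty$ and convergent masses. Assign the order $2i$ to $x^iP_n$ and the order $2i+1$ to $x^iQ_n$. By Bessel's equation, the limit in (29) has order exactly $j$. The map $\mathcal T_n$ lowers every positive order by exactly one.

Suppose that $\kappa^{j-n}F_j^{(n)}$ converges to a function of order exactly $j-n$ for all $j\ge n$. Then $\Pi$ tends to a non-zero multiple of $P_n$. Hence $|\Pi(-b)|\ge c$ and $\mathcal T_n\Pi\to0$ locally uniformly. By (30), the hypothesis passes to $n+1$.

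Now (27) and (30) give $F_j^{(n)}\in\mathcal M_n$ for all $n$, and so $\mathcal T_n\Pi\in\kappa^{-1}\mathcal M_{n+1}$. Suppose that
$$k_n-k_n^0\in\kappa^{-1}\mathcal M_n\otimes\mathcal M_n .\tag{31}$$
By (26) and (27), $\mathcal T_nk_n-k^0_{n+1}\in\kappa^{-1}\mathcal M_{n+1}\otimes\mathcal M_{n+1}$ and $k_n(-b,\cdot)\in\mathcal M_{n+1}$. Equation (30) then gives (31) for $n+1$.

The bracket in (28) equals $M(x)k_{N_f}(x,x')$. An equivalent kernel is thus
$$(uv)^{\nu+1/2}\sqrt{M(x)M(x')}\,k_{N_f}(x,x').$$
By (31), (25) and (9), replacing $k_{N_f}$ by $k^0_{N_f}$ changes it by $O(L/\kappa)$ in trace norm. The change is also $O(1/\kappa)$ uniformly on compact sets.

The case $Y=0$, $N\to\infty$ identifies the resulting symmetric kernel as that of the massive Bessel process. A locally trace-class Hermitian correlation kernel lies between $0$ and $1$ [22]. Lemma 4 completes the proof. ∎

## 7. Discussion

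In the quenched unitary model at fixed charge, and for $g$ away from $3/4$, the condensate determines the joint law of $o(\kappa^{2/3})$ levels and no more. The obstruction is the curvature of the mean density. Once unfolding removes it, the zero-temperature law holds for $o(\kappa)$ levels. Since all bounds are uniform in $Y$, they also apply as $T$ approaches $T_c$. In the special case, $\kappa\to\infty$ means $1-T/T_c\gg N^{-1/2}$.

Several questions are not settled here. We have not shown that the unfolded rate $L^2/\kappa^2$ is optimal. With dynamical quarks we have proved only the first-order unfolded bound. The proofs rely on the determinantal structure and do not cover the orthogonal or symplectic ensembles.

## Appendix A. Proof of Lemma 4

We begin with $n$ sites. Let $c_i,c_i^*$ be fermionic annihilation and creation operators, and let $\Theta$ be the parity automorphism of the algebra they generate. For any $n\times n$ matrix $K$, define a linear functional on the basis of normal-ordered monomials by
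$$\omega_K(c^*_{i_1}\cdots c^*_{i_k}c_{j_l}\cdots c_{j_1})=\delta_{kl}\det[K_{i_aj_b}]_{a,b\le k}.$$
If $0\le K\le1$, this is the usual quasi-free state, which is a product state in an eigenbasis of $K$. In that case $\|\omega_K\|=1$.

For vectors $f,h$ put $c(f)=\sum_i f_ic_i$ and $c^*(h)=\sum_i h_ic_i^*$, and define
$$DX=c(f)X-\Theta(X)c(f),\qquad D'X=Xc^*(h)-c^*(h)\Theta(X).$$
Then $\|D\|\le2\|f\|_2$ and $\|D'\|\le2\|h\|_2$. On a monomial, $D$ is the sum over $a$ of the deletions of $c^*_{i_a}$ with coefficient $(-1)^{a-1}f_{i_a}$. Likewise $D'$ deletes $c_{j_b}$ with coefficient $(-1)^{b-1}h_{j_b}$. The cofactor formula for a rank-one perturbation therefore gives, for every matrix $K$,
$$\omega_{K+fh^T}=\omega_K\circ(1+D'D).$$
Apply this successively to the terms of the singular value decomposition of $K'-K$, whose singular values we call $s_i$. For $0\le K\le1$ we obtain
$$\|\omega_{K'}-\omega_K\|\le\prod_i(1+4s_i)-1\le e^{4\|K'-K\|_1}-1 .$$

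The operators $c_i^*c_i$ generate a commutative subalgebra. On it, $\omega_K$ is the complex measure on subsets of the sites given by
$$m_K(I)=\sum_{I'\supset I}(-1)^{|I'\setminus I|}\det K_{I'} .$$
Hence
$$\sum_I|m_{K'}(I)-m_K(I)|\le e^{4\|K'-K\|_1}-1.\tag{32}$$

Now divide $[0,L]$ into $n$ equal cells, and compress both operators to the span of the normalized indicator functions. This preserves $0\le K\le1$ and does not increase $\|K-K'\|_1$. For a bounded kernel define the Janossy functions
$$\mathcal J_k^K(u_1,\dots,u_k)=\sum_{l\ge0}\frac{(-1)^l}{l!}\int\det[K(u_a,u_b)]_{a,b\le k+l}\,du_{k+1}\cdots du_{k+l}.$$
For the cell-averaged kernels, a determinant vanishes whenever two points share a cell. So the left side of (32) equals $\sum_k\frac1{k!}\int|\mathcal J_k^{K'}-\mathcal J_k^K|$ for these kernels.

The averaged kernels converge uniformly as $n\to\infty$, and Hadamard's inequality gives dominated convergence. The limit is twice the total variation distance $d$. Thus $d\le\frac12(e^{4\|K-K'\|_1}-1)$. This is at most $4\|K-K'\|_1$ when the trace norm is at most $\frac14$. Otherwise the lemma is trivial. ∎

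## Appendix B. Saddle-point estimates

### B.1 Decay along the contours

Let $0<p\le1$. For real $w>-1$,
$$\ell(pw)=-p^2\int_0^w\frac{t\,dt}{1+pt}\le-p^2\int_0^{|w|}\frac{t\,dt}{1+t}.$$
For $w=\rho e^{\pm2\pi i/3}$,
$$\operatorname{Re}\ell(pw)=\int_0^{p\rho}\frac{t(1+t)\,dt}{2(1-t+t^2)}\ge\int_0^{p\rho}\frac{t\,dt}{2(1+t)}\ge\frac{p^2}2\int_0^\rho\frac{t\,dt}{1+t}.$$
Summing over the terms of (4) gives (11).

### B.2 Proof of Lemma 5

For small $\delta$ and $\eta_0$ we have $|\Phi_\eta''+1|\le\frac1{20}$ on $|r-1|\le\delta$, and the same for $\eta'$. Keeping the endpoints, replace $\gamma$ by two segments that meet at $r(\eta)$. Likewise replace $\gamma'$ by two segments that meet at $r(\eta')$. Since $\eta_0\ll\delta$, each direction changes by an angle less than $\frac1{20}$. The new contours therefore cross exactly once, at a point $r_\times$ and at an angle bounded below. On them, Taylor's formula gives
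$$\operatorname{Re}[\Phi_\eta(r)-S(\eta)]\le-\tfrac18|r-r(\eta)|^2,\qquad\operatorname{Re}[\Phi_{\eta'}(r')-S(\eta')]\ge\tfrac18|r'-r(\eta')|^2 .\tag{33}$$
The first inequality proves the bound on the single integral.

For the double integral, regard the inner integral as a function of $r$ to the right of $\gamma'$. It continues analytically to the disc $|r-1|<\delta$, and the continuation is unchanged by the deformation of $\gamma'$. To the left of $\gamma'$ the continuation equals the integral plus $\chi(r)e^{-\kappa G(r)}$. Cauchy's theorem in $r$ thus gives
$$\langle\varphi,\chi\rangle=\langle\varphi,\chi\rangle_{\rm new}+\int_1^{r_\times}\varphi\chi\,dr,\qquad\text{so}\qquad\mathcal Q=\mathcal W(r_\times)+(\zeta^2-\zeta'^2)\langle\varphi,\chi\rangle_{\rm new}.$$

Let $\mathcal N=|e^{\kappa S(\eta)-\kappa S(\eta')}|$. Cauchy's inequality for $\varphi e^{-\kappa\eta\sqrt r}$ and $\chi e^{\kappa\eta'\sqrt r}$, followed by both parts of (33) at $r_\times$, gives
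$$|\mathcal W(r_\times)|\le C\kappa\,\big|e^{\kappa(\eta-\eta')\sqrt{r_\times}}\big|\le C\kappa\,\mathcal N .$$

Next, $|r(\eta)-r(\eta')|\ge c$, because $|\eta-\eta'|\ge\eta_0/2$. By (33), the region $|r-r'|\ge c/2$ contributes at most $C\mathcal N/\kappa$ to $\langle\varphi,\chi\rangle_{\rm new}$. In the remaining region one of the variables is at distance at least $c/4$ from its saddle point, and $1/|r-r'|$ has a bounded integral. That region contributes $O(\mathcal Ne^{-c'\kappa})$. Since $|\zeta^2-\zeta'^2|\le\kappa^2$, the lemma follows. ∎

### B.3 Cancellation at the origin

We show that $\langle r^{\nu/2},r^{\nu/2}\rangle=O_\nu(\kappa^{-2})$. Introduce the analytic coordinate $t=(r-1)(1+O(r-1))$ in which $G=-t^2/2$. The integrand becomes
$$\mathcal A(t,t')\,\frac{e^{-\kappa(t^2-t'^2)/2}}{t-t'},\qquad\mathcal A=(rr')^{\nu/2}\,\frac{dr}{dt}\,\frac{dr'}{dt'}\,\frac{t-t'}{r-r'} .$$
The function $\mathcal A$ is symmetric, analytic and $O_\nu(1)$ on a fixed bidisc.

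Rotate the two halves of the $t'$-contour onto the imaginary axis; no pole is crossed. Put $t=\rho\cos s$ and $t'=i\rho\sin s$. Up to exponentially small terms, we obtain
$$\frac1{2\pi}\int_0^{\delta/2}d\rho\int_0^{2\pi}ds\;e^{is}e^{-\kappa\rho^2/2}\,\mathcal A(\rho\cos s,\,i\rho\sin s).$$
The Taylor terms of $\mathcal A$ of degrees $0$ and $2$ drop out under $s\to s+\pi$. By symmetry, the linear term is a multiple of $t+t'=\rho e^{is}$, and it also integrates to zero. The remainder is $O_\nu(\rho^3)$ and contributes $O_\nu(\kappa^{-2})$. ∎
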